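\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\M}{\mathcal{M}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}

\title{\textbf{The limits of independent screening for single-index hazard\\
rate models without the linear regression property}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\renewcommand{\abstractname}{Summary}
\begin{abstract}
\noindent The FAST statistic for censored survival data is known to
screen surely, under a covariance condition, when the features have
linear conditional means. This restriction is usually excused by a
theorem of Hall and Li, according to which it holds approximately for
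most high-dimensional coefficient vectors. We determine how much sure
screening that argument can deliver. For randomly drawn coefficients of
orders between $n^{-\kappa}$ and $n^{-\rho}$, and $p$ features subject
only to moment conditions, FAST screening is sure when
$\log p=o\{n^{\max(1-10\kappa+8\rho,\,1-6\kappa)}\}$. An example built
from pairwise interactions of independent binary markers shows that this
range is exact. Beyond it, $p^{1-o(1)}$ irrelevant features outrank a
relevant one, although the features are uncorrelated and a Cox model
holds. In a cure model, the same example defeats every marginal
screening statistic. For jointly sub-Gaussian features, the exact
exponent for FAST screening is $1-6\kappa+4\rho$. Under proportional
hazards, maximizing the FAST statistic over time restores the range
$\log p=o(n^{1-2\kappa})$ for every $\rho>0$.
\end{abstract}

\section{Introduction}
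When a survival time is to be related to a very large number $p$ of
features, a common first step is to score the features one at a time and
discard those with low scores. Following Fan and Lv (2008), such a rule
has the sure independent screening (SIS) property if it keeps all
relevant features with probability tending to one. Gorst-Rasmussen and
Scheike (2011), henceforth GS, proved this property for their `Feature
Aberration at Survival Times' (FAST) statistic in single-index hazard
rate models. Each relevant feature must have a covariance of order at
least $n^{-\kappa}$, $\kappa<1/2$, with the risk score $Z^\top\alpha$.
For bounded features, their theorem then allows
$\log p=o(n^{1-2\kappa})$.

The step from covariances to the FAST statistic rests on the \emph{linear
regression property}, that $E(Z\mid Z^\top\alpha)$ is linear in
$Z^\top\alpha$. Elliptical distributions have this property. Discrete
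features generally do not, and neither do the pairwise interactions
which GS mention as a source of ultra-high dimension. To defend the
assumption, GS refer to Hall and Li (1993), who showed that it holds
approximately for most directions $\alpha$ in high dimension. One may
therefore hope to delete it from the theorem, at the price of excluding
a small set of coefficient vectors.

Later work does not settle whether this is possible. Leeb (2013) and
Steinberger and Leeb (2018) extended the theorem of Hall and Li. The
explicit bounds in the latter paper require a Lebesgue density and
decrease no faster than $s^{-1/6}$ in dimension $s$, whereas screening
calls for an error below $s^{-1/2}$ in each coordinate. Erdogdu, Bayati
and Dicker (2016) obtained coordinatewise bounds for generalized linear
problems, but under exact conditional moment identities of the kind
implied by independence. Bobkov, Chistyakov and G\"otze (2020) obtained
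nearly optimal normal approximations of $Z^\top\alpha$ for most $\alpha$,
under a variance bound on all quadratic forms which interaction features
violate. Model-free screening methods for censored data (for example He,
Wang and Hong, 2013; Song et al., 2014; Chen, Peng and Zhou, 2026)
typically avoid the question by assuming that their own population index
is large for every relevant feature.

Here we find the range of dimensions in which FAST screening is sure for
most coefficient vectors. It depends on the ratio of the largest to the
smallest nonzero coefficient. If the ratio is bounded, nothing is lost.
Otherwise the admissible size of $\log p$ is divided by the eighth power
of the ratio, until it reaches $n^{1-6\kappa}$. Our main example shows
that this loss is real, that rescaling the FAST statistic or using Cox
screening does not prevent it, and that for some link functions no
marginal statistic does. We then show that under proportional hazards
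the loss disappears if the FAST statistic is followed through time.

\section{The FAST statistic and how it can vanish by accident}
\subsection{The statistic and its population version}
Let $Z\in\R^p$ have centered components with unit variance. Given $Z$,
the survival time $T$ has hazard rate $\lambda(t,U)$, where
$U:=Z^\top\alpha$. Write $S(t,u):=\exp\{-\int_0^t\lambda(v,u)\dd v\}$ and
$f:=\lambda S$. The censoring time $C$ is independent of $(T,Z)$, and
$G(t):=P(C\ge t)$ is positive on the observation window $[0,\tau]$. The
functions $\lambda$ and $G$ are fixed. The dimension, the coefficients
and the law of $Z$ depend on $n$, and we suppose throughout that
$n^2\le p\le \mathrm{e}^n$.

We observe $n$ independent replicates of $(N,Y,Z)$, where
$N(t):=1(T\le t\wedge C)$ and $Y(t):=1(T\wedge C\ge t)$. With
$\bar Z_j(t)$ the average of feature $j$ over those at risk, set
\[
 d_j(t):=n^{-1}\sum_{i=1}^n\int_0^t\{Z_{ij}-\bar Z_j(v)\}\,\dd N_i(v).
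\]
The FAST statistic is $d_j:=d_j(\tau)$. Put $\bar S(t):=ES(t,U)$,
$\bar\lambda(t):=Ef(t,U)/\bar S(t)$ and $m_j(t):=E\{Z_jS(t,U)\}$. The
population version of $d_j(t)$ is
\begin{equation}\label{eq:process}
 \delta_j(t):=\int_0^tG(v)\,E[Z_j\{f(v,U)-\bar\lambda(v)S(v,U)\}]\,\dd v .
\end{equation}
Since $m_j(0)=0$ and $m_j'(t)=-E\{Z_jf(t,U)\}$, its terminal value is
\begin{equation}\label{eq:delta}
 \delta_j=-\int m_j(t)\,\mu_\alpha(\dd t),\qquad
 \mu_\alpha(\dd t):=G(t)\bar\lambda(t)\,\dd t+P(C\wedge\tau\in\dd t)
 \quad\text{on }[0,\tau].
\end{equation}
This is a form of Lemma~5 of GS. Under the linear regression property,
$\delta_j$ is a common multiple of the covariances
$c_j:=\mathrm{Cov}(Z_j,U)$.

\subsection{A heuristic calculation for interactions}
Suppose that $U=\sum_u\alpha_u\xi_u+\sum_{u<v}\alpha_{uv}\xi_u\xi_v$ for
$h$ independent random signs $\xi_u$. Let the main effects be of order
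$h^{-1/2}$ and the interactions of order $b=h^{-1}$. By
\eqref{eq:delta}, $\delta_{uv}=E\{\xi_u\xi_vg(U)\}$ for a nonlinear
function $g$, and a Taylor expansion suggests
\[
 \delta_{uv}\approx \alpha_{uv}\,Eg'(U)+\alpha_u\alpha_v\,Eg''(U).
\]
The last term is the familiar interaction induced by a change of scale
(Tukey, 1949). Both terms are of order $b$. They are unlikely to cancel
for a given pair, but there are about $b^{-2}$ pairs, and the smallest
$|\delta_{uv}|$ should be about $b^3$. For $b=n^{-\kappa}$ this exceeds
the sampling error only if $\kappa<1/6$. The results below make a
version of this calculation rigorous and show that it describes the
worst case.

\section{Independent screening for most coefficient vectors}
\subsection{The range in which FAST screening is sure}
We use three assumptions. Below, $|\cdot|$ is the Euclidean norm,
$\|\cdot\|_q$ is the $L^q$ norm, and $K$ denotes a constant which does
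not depend on $n$ and may change between occurrences. All proofs are in
the appendix.

\begin{assumption}\label{a:link}
$f(t,\cdot)$ is infinitely differentiable, and
$t\mapsto\sup_u|\partial_u^lf(t,u)|/(1+u^2)$ is integrable on $[0,\tau]$
for each $l\ge0$. Moreover, $\partial_uS(t,u)<0$ for all $u$ and
$0<t\le\tau$.
\end{assumption}

\begin{assumption}\label{a:design}
There are constants $K_q$ such that $E\exp(|Z_j|/K_1)\le2$ for all $j$
and
\[
 \Big\|\sum_jv_jZ_j\Big\|_q+\Big\|\sum_jv_j(Z_j^2-1)\Big\|_q\le K_q|v|,
 \qquad v\in\R^p,\ q\ge2 .
\]
\end{assumption}

\begin{assumption}\label{a:coef}
Fix $0<\rho\le\kappa<1/2$ and put $a:=2n^{-\rho}$, $b:=n^{-\kappa}$. The
set $\M$ of relevant features carries deterministic weights
$b\le w_j\le a$ with $\sum_{j\in\M}w_j^2=1$. For $j\in\M$ we have
$\alpha_j=w_j\theta_j$, where the $\theta_j$ are independent and uniform
on $[-2,-1]\cup[1,2]$. The other coefficients are zero.
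\end{assumption}

Assumption~\ref{a:link} is a smooth version of the monotonicity required
by GS. It holds for the Cox model with any positive continuous baseline
hazard (Lemma~\ref{l:cox}).

Assumption~\ref{a:design} replaces the linear regression property. Its
second term is a thin-shell condition of the type used by Hall and Li,
and vanishes for features with values $\pm1$. The assumption covers
Gaussian features with bounded covariance spectrum and independent
features with uniformly exponential tails. It also covers
\emph{interaction designs}, by which we mean that the features are
distinct products of two members of a family of independent uniform
signs. We call the features \emph{jointly sub-Gaussian} if in addition
$\|v^\top Z\|_q\le Kq^{1/2}|v|$ for all $v$ and $q\ge2$.

Assumption~\ref{a:coef} gives a meaning to `most coefficient vectors'.
The vector $\alpha$ is drawn once, independently of the features. We
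write $P,E$ for fixed $\alpha$, and $\PP,\EE$ when the draw of $\alpha$
is included. The features to be retained are those meeting the
covariance condition of GS,
\[
 \M_*:=\{j\in\M:|c_j|\ge n^{-\kappa}\}.
\]
For uncorrelated features, and so for interaction designs, $\M_*=\M$.

The first theorem counts the coordinates in which proportionality
between $\delta_j$ and $c_j$ breaks down. It uses only the randomness of
the signs of the coefficients.

\begin{theorem}\label{t:count}
Under Assumptions \ref{a:link}--\ref{a:coef} there is
$\nu=\nu(\alpha)\in[K^{-1},K]$ such that, for $0<x\le a$,
\[
 \EE\,\#\{1\le j\le p:|\delta_j-\nu c_j|>x\}\le K\min\{(a/x)^4,\,x^{-2}\}.
\]
For jointly sub-Gaussian features, the left-hand side is also at most
$K(a/x)^2\log^2n$.
\end{theorem}

The bounds do not involve $p$. When all nonzero coefficients have the
same order, only boundedly many features are distorted by as much as a
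fixed fraction of that order. In general, the number of features at risk
of cancellation is of order at most
\[
 L_n:=n^{\min\{4(\kappa-\rho),\,2\kappa\}}.
\]
In the sub-Gaussian case this becomes $L_n':=n^{2(\kappa-\rho)}$, up to
logarithms. The threshold has to be lowered by the same factor.

\begin{theorem}\label{t:sis}
Let Assumptions \ref{a:link}--\ref{a:coef} hold and suppose that
\begin{equation}\label{eq:range}
 \log p=o(n^{1-2\kappa}L_n^{-2})
 =o\{n^{\max(1-10\kappa+8\rho,\;1-6\kappa)}\}.
\end{equation}
Choose $\gamma_n>0$ with $\log p=o(n\gamma_n^2)$ and
$\gamma_n=o(n^{-\kappa}/L_n)$, and set
$\widehat\M:=\{j:|d_j|>\gamma_n\}$. Then
\[
 \PP(\M_*\subseteq\widehat\M,\ |\widehat\M|\le K\gamma_n^{-2})\to1 .
\]
For jointly sub-Gaussian features, $L_n$ may be replaced by
$L_n'\log^2n$, which gives the range
$\log p=o(n^{1-6\kappa+4\rho}/\log^4n)$.
\end{theorem}

Since $\gamma_n^{-2}=o(n/\log n)$, the customary rule of keeping the
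$\lfloor n/\log n\rfloor$ highest ranked features is also sure in these
ranges.

\subsection{The range cannot be enlarged}
Let $\zeta$ be standard Gaussian and $\sigma^2:=7/3$, the variance of
$\theta_j$. Let $\mu$ be the measure in \eqref{eq:delta}, calculated with
$\sigma\zeta$ in place of $U$, and define
\[
 \nu_l:=-\int E\{\partial_u^lS(t,\sigma\zeta)\}\,\mu(\dd t),\qquad l=1,2 .
\]
Then $\nu_1>0$. The example needs $\nu_2\ne0$, meaning that the link has
some curvature on average. For the Cox model this holds under any
censoring distribution if $\tau$ is small. Under censoring at $\tau$
alone, it holds for all $\tau$ outside a discrete set
(Lemma~\ref{l:cox}).

GS also rank features by rescaled statistics, formed from
\[
 B_{jj}:=n^{-1}\sum_i\int_0^\tau(Z_{ij}-\bar Z_j)^2\dd N_i,\qquad
 D_{jj}:=n^{-1}\sum_i\int_0^\tau(Z_{ij}-\bar Z_j)^2Y_i\,\dd t .
\]
The following theorem, our main result, covers these as well as Cox
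screening (Fan, Feng and Wu, 2010).

\begin{theorem}\label{t:lower}
Let Assumption \ref{a:link} hold with $\nu_2\ne0$, and let
$0<\rho\le\kappa<1/2$.
\begin{enumerate}
\item[(i)] Suppose that $\log p/(n^{1-2\kappa}L_n^{-2})\to\infty$. There
is an interaction design, with weights, satisfying Assumptions
\ref{a:design}--\ref{a:coef} for which the following holds with
$\PP$-probability tending to one. Some feature in $\M_*$ is outranked by
$p^{1-o(1)}$ irrelevant features, whether ranking is by the magnitude of
$d_j$, $d_jB_{jj}^{-1/2}$, $d_jD_{jj}^{-1}$, $d_jD_{jj}^{-1/2}$ or the
univariate Cox regression coefficient.
\item[(ii)] Suppose that $\log p/n^{1-6\kappa+4\rho}\to\infty$. The
conclusion for $d_j$ then holds for a design satisfying Assumptions
\ref{a:design}--\ref{a:coef} with uncorrelated, jointly sub-Gaussian
features.
\end{enumerate}
\end{theorem}

Thus \eqref{eq:range} is exact, with no logarithmic gap. The irrelevant
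features in the examples are independent of the relevant ones, so the
partial orthogonality condition of GS holds. As an illustration, take
$\kappa=1/4$ and $\rho=3/16$. The linear regression property would allow
$\log p=o(n^{1/2})$. Without it, and with nonzero coefficients differing
by a factor of only $O(n^{1/16})$, screening fails already for $p=n^2$.

The proof also shows that some coefficient vectors must be excluded in
Theorem~\ref{t:sis}. Whenever $\rho<\kappa$, it produces admissible
$\alpha$ with $\delta_j=0$ for some $j\in\M_*$.

\subsection{The special case of a cure model}
Could another statistic do better throughout the model class? Call a
screening statistic \emph{marginal} if it scores feature $j$ by
$\Psi_n\{Z_{1j},\dots,Z_{nj};(N_i,Y_i)_{i\le n}\}$, with the same
measurable function $\Psi_n$ for every $j$. This function may be chosen
with knowledge of the link and the censoring distribution. Consider the
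mixture cure model
\begin{equation}\label{eq:cure}
 S(t,u)=1-(1-\mathrm{e}^{-t})\,\Phi(u-1),
\end{equation}
where $\Phi$ is the standard Gaussian distribution function. It
satisfies Assumption~\ref{a:link} and belongs to the class studied by GS.

\begin{theorem}\label{t:all}
Suppose that \eqref{eq:cure} holds and that
$\log p/(n^{1-2\kappa}L_n^{-2})\to\infty$. For the design of
Theorem~\ref{t:lower}(i) and any marginal statistic, with
$\PP$-probability tending to one, $p^{1-o(1)}$ irrelevant features score
at least as high as some feature in $\M_*$.
\end{theorem}

Over the whole class of links, \eqref{eq:range} is therefore the optimal
range for marginal screening, and the FAST statistic attains it.

\section{Beyond a single time point -- supremum FAST screening}
In the cure model, the association between a binary feature and the
outcome is described by one number, and one number can be small by
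accident. For many other links, the distortion and the covariance enter
$\delta_j(t)$ with different time profiles, so they cannot cancel at all
times. This suggests ranking by
\[
 d_j^{\,\mathrm{sup}}:=\sup_{0\le t\le\tau}|d_j(t)|.
\]
The statistic is of the supremum log-rank type (Fleming, Harrington and
O'Sullivan, 1987), and related suprema have been used for screening by
Mai and Zou (2015). Like $d_j$, it takes $O(n)$ operations per feature
once the times are sorted. What is new below is that the covariance
condition suffices for it.

\begin{assumption}\label{a:rich}
The functions $t\mapsto E\{\partial_u^lS(t,\sigma\zeta)\}$,
$l=0,1,2,\dots$, are linearly independent on $[0,\tau]$.
\end{assumption}

Every proportional hazards link $\lambda(t,u)=\lambda_0(t)r(u)$ which
satisfies Assumption~\ref{a:link} has this property
(Lemma~\ref{l:cox}). Neither $\lambda_0$ nor $r$ needs to be known.

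\begin{theorem}\label{t:sup}
Let Assumptions \ref{a:link}--\ref{a:rich} hold and
$\log p=o(n^{1-2\kappa})$. For every sufficiently small constant
$\gamma>0$, with $\PP$-probability tending to one, the set
$\{j:d_j^{\,\mathrm{sup}}>\gamma n^{-\kappa}\}$ contains $\M_*$ and has
$O(n^{2\kappa})$ elements.
\end{theorem}

These are the dimension and model size which GS obtain for bounded
features with the linear regression property and bounded covariance
spectrum. They now hold for every $\rho>0$. By Theorem~\ref{t:all},
Assumption~\ref{a:rich} cannot simply be omitted.

\section{Discussion}
Approximate linearity for most directions supports screening of most
features, as Theorem~\ref{t:count} quantifies. The SIS property concerns
the least visible feature and is more fragile. When effects are of
unequal size, curvature of the link turns products of strong effects
into marginal associations as large as the weak effects, and one near
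cancellation is enough to lose a feature. The critical value of $\kappa$
then drops from $1/2$ to as little as $1/6$.

We have assumed random censoring and a bounded covariance spectrum. This
strengthens the examples but restricts the positive results. The lower
bounds concern marginal methods and say nothing about joint or iterated
fitting. For jointly sub-Gaussian features, a factor $\log^4n$ separates
Theorems \ref{t:sis} and~\ref{t:lower}. Finally, the constants in
Theorem~\ref{t:sup} may deteriorate as $\rho$ decreases, and we have not
studied the gain from the supremum at moderate sample sizes.

\section*{Appendix: proofs}
Write $\|\cdot\|_F$ for the Frobenius norm and
$[g]:=\max_{0\le l\le4}\sup_u|g^{(l)}(u)|/(1+u^2)$. By duality and by
Minkowski's inequality, Assumption~\ref{a:design} gives
\begin{equation}\label{eq:bessel}
 \sum_j\{E(Z_jW)\}^2\le K\,EW^2,\qquad
 \big\|\,|AZ|\,\big\|_q\le K_q\|A\|_F,
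\end{equation}
for any random variable $W$ and matrix $A$. All coefficient vectors below
have $|\alpha|\le2$, so that $U$ has bounded moments of each order.
Consequently $K^{-1}\le\bar S(\tau)\le1-K^{-1}$, and $\mu_\alpha$ has
total mass at most $K$ and an atom of size $G(\tau)$ at $\tau$. From
\eqref{eq:process}, \eqref{eq:bessel} and Minkowski's integral
inequality,
\begin{equation}\label{eq:energy}
 \sum_j\sup_{t\le\tau}\delta_j(t)^2\le K .
\end{equation}
We also use Lindeberg's replacement bound. Let $\epsilon$ be a vector of
independent uniform signs, let $l\in\{3,4\}$, and suppose that
$|g^{(l)}(u)|\le1+u^2$. Replacing the signs by Gaussian variables one at
a time gives
\begin{equation}\label{eq:lind}
 |E_\epsilon g(y+\epsilon^\top x)-Eg(y+|x|\zeta)|
 \le K(1+y^2+|x|^2)\sum_k|x_k|^l .
\end{equation}

The first lemma is a version of Lemma~2 of GS which is uniform in time.

\begin{lemma}\label{l:tail}
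For $|\alpha|\le2$, $1\le j\le p$ and $0<x\le K^{-1}$,
\[
 P\Big\{\sup_{t\le\tau}|d_j(t)-\delta_j(t)|>x\Big\}\le K\exp(-nx^2/K).
\]
\end{lemma}
\begin{proof}
Consider the sample averages of the processes $N,Y,Z_jN,Z_jY$, and let
$\Delta$ be the largest of their uniform distances from their means. For
each process, the sets of individuals contributing at different times
are nested. Symmetrization and L\'evy's maximal inequality therefore
give, for $0<u\le K^{-1}$,
\[
 E\mathrm{e}^{un\Delta}\le16\,[E\cosh\{2u\max(1,|Z_j|)\}]^n
 \le16\,\mathrm{e}^{Knu^2}.
\]
Hence $\Delta$ obeys the asserted tail bound. With bars denoting sample
averages of $N$ and $Z_jN$,
\[
 d_j(t)=\overline{Z_jN}(t)-\int_0^t\bar Z_j\,\dd\bar N,\qquad
 \delta_j(t)=E\{Z_jN(t)\}-\int_0^t(m_j/\bar S)\,\dd EN .
\]
Since $EY(\tau)\ge K^{-1}$, we have $|\bar Z_j-m_j/\bar S|\le K\Delta$
whenever $\Delta\le K^{-1}$. The function $m_j/\bar S$ starts at zero and
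has total variation at most $K$. Integration by parts then gives
$\sup_t|d_j(t)-\delta_j(t)|\le K\Delta$ on this event.
\end{proof}

The next lemma is the source of the exponents 4 and 2 in
Theorem~\ref{t:count}. Dyadic spectral decompositions, as in part (ii),
have been used for third moments of log-concave measures by Jiang, Lee
and Vempala (2020).

\begin{lemma}\label{l:tensor}
Fix $\alpha$ as in Assumption~\ref{a:coef} and let
$X:=(|\alpha_k|Z_k)_{k\in\M}$. For a random variable $W$ with
$\|W\|_4\le1$, put $H_j:=E(WZ_jXX^\top)$. Under
Assumption~\ref{a:design}:
\begin{enumerate}
\item[(i)] $\#\{j:\|H_j\|_F>y\}\le K(a/y)^4$ for all $y>0$;
\item[(ii)] $\sum_j\|H_j\|_F^2\le Ka^2\log^2n$ if the features are jointly
sub-Gaussian.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $J$ be the set in (i). For deterministic $v\in\R^J$ and $z\in\R^\M$,
H\"older's inequality gives
\[
 \Big|\sum_{j\in J}v_jz^\top H_jz\Big|
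 =|E\{W(v^\top Z_J)(z^\top X)^2\}|\le Ka^2|v||z|^2 .
\]
Apply this pointwise with $v=Z_J$ and $z=X$, and use \eqref{eq:bessel}:
\[
 |J|y^2\le\sum_{j\in J}\|H_j\|_F^2
 =E\Big(W\sum_{j\in J}Z_jX^\top H_jX\Big)
 \le Ka^2E(|W||Z_J||X|^2)\le Ka^2|J|^{1/2}.
\]
This proves (i).

For (ii), let $A:=\sum_jH_j^2$ and
$\Theta:=\mathrm{tr}\,A=\sum_j\|H_j\|_F^2$, which we may assume positive.
The order of $A$ is $|\M|\le n$. Put $I:=1+\lceil\log_2n\rceil$ and
$y_i:=2^{1-i}\Theta$. Let $P_i$ be the spectral projection of $A$ for
$(y_i/2,y_i]$ if $i<I$, and for $[0,y_I]$ if $i=I$. The ranks $r_i$
satisfy $\sum_iy_ir_i\le3\Theta$. Set
$Q_{ij}:=P_iH_j(P_i+\dots+P_I)$. Both $\sum_jQ_{ij}Q_{ij}^\top$ and
$\sum_jQ_{ij}^\top Q_{ij}$ have operator norm at most $y_i$. For a
standard Gaussian vector $g$, the matrix Gaussian series bound (Tropp,
2015, Theorem~4.1.1) then states that
$E\|\sum_jg_jQ_{ij}\|_{\mathrm{op}}\le(2y_i\log2n)^{1/2}$. Talagrand's
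comparison theorem (Vershynin, 2018, Section~8.6) states that
$\|\sup_{v\in V}|v^\top Z|\,\|_4\le KE\sup_{v\in V}|v^\top g|$ for jointly
sub-Gaussian $Z$ and bounded $V\subset\R^p$. Together they give
\[
 \Big\|\,\big\|\textstyle\sum_jZ_jQ_{ij}\big\|_{\mathrm{op}}\Big\|_4
 \le K(y_i\log n)^{1/2}.
\]
Since $\|\,|P_iX|\,\|_4\le Kar_i^{1/2}$ and $\|\,|X|\,\|_4\le K$,
H\"older's inequality yields
\[
 \sum_j\|Q_{ij}\|_F^2
 =E\Big\{W(P_iX)^\top\Big(\sum_jZ_jQ_{ij}\Big)X\Big\}
 \le Ka(y_ir_i\log n)^{1/2}.
\]
By symmetry of $H_j$ and the Cauchy--Schwarz inequality,
$\Theta\le2\sum_{i,j}\|Q_{ij}\|_F^2\le Ka(I\Theta\log n)^{1/2}$, which
proves (ii).
\end{proof}

Following the idea of second-order concentration (Bobkov, Chistyakov and
G\"otze, 2020), we control the nonlinear dependence on $\alpha$ through a
Hessian. We need a weak-type bound over all coordinates at once.

\begin{lemma}\label{l:expand}
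Let Assumptions \ref{a:design}--\ref{a:coef} hold and condition on the
magnitudes $|\alpha_k|$. For $[g]\le1$, put
$R_j(g):=E\{Z_jg(U)\}-c_jEg'(|\alpha|\zeta)$. Then $R_j=R_j'+R_j''$, where
both terms are linear in $g$ and
\[
 \EE\sum_j(R_j')^2\le Ka^2,\qquad
 \sum_j\PP(|R_j''|>y)\le K(a/y)^4,\quad y>0 .
\]
For jointly sub-Gaussian features,
$\EE\sum_j(R_j'')^2\le Ka^2\log^2n$.
\end{lemma}
\begin{proof}
Number the relevant features $1,\dots,|\M|$ and write $U=\epsilon^\top X$,
where $\epsilon$ holds the signs of the coefficients. For a function $F$
of $\epsilon$, let $\partial_kF$ be half the difference between its values
at $\epsilon_k=1$ and $\epsilon_k=-1$. For an array $H=(H_{kl})$ of such
functions, define
\[
 \mathcal I H:=\sum_{k<l}\epsilon_k\epsilon_l\,\tilde H_{kl},\qquad
 \tilde H_{kl}:=E_\epsilon(H_{kl}\mid\epsilon_1,\dots,\epsilon_{k-1}).
\]
Checking on monomials shows that
\begin{equation}\label{eq:cube}
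 F=E_\epsilon F+\sum_k\epsilon_kE_\epsilon\partial_kF
 +\mathcal I(\partial_k\partial_lF).
\end{equation}
Moreover,
\begin{equation}\label{eq:I}
 E_\epsilon|\mathcal IH|^q\le K\,E_\epsilon\|H\|_F^q,\qquad q=2,6 .
\end{equation}
To see this, apply Burkholder's (1988) square function inequality for
Hilbert space valued martingales, first to the sum over $l$ and then to
the vector-valued sum over $k$. This bounds the left-hand side by
$KE_\epsilon(\sum_{k<l}\tilde H_{kl}^2)^{q/2}$. The conditioning is removed
by Jensen's inequality and the dual form of Doob's inequality,
$\|\sum_kE(V_k\mid\mathcal F_{k-1})\|_r\le r\|\sum_kV_k\|_r$ for $V_k\ge0$
and $r\ge1$.

Take $F=g(\epsilon^\top X)$ with $Z$ fixed. For $\phi\in\{g,g'\}$, use
\eqref{eq:lind} with $l=3$ and the identity
$\partial_vE\phi(v^{1/2}\zeta)=\frac12E\phi''(v^{1/2}\zeta)$ to get
\[
 |E_\epsilon\phi(U)-E\phi(|\alpha|\zeta)|
 \le K(1+|X|^2)\Big(\sum_k|X_k|^3+\big||X|^2-|\alpha|^2\big|\Big).
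\]
By Assumption~\ref{a:design}, the right-hand side has $L^4$ norm at most
$K\{\sum|\alpha_k|^3+(\sum\alpha_k^4)^{1/2}\}\le Ka$. With
$\Gamma:=1+U^2+|X|^2$ and $k\ne l$, Taylor's formula gives
\[
 |\partial_kF-X_kg'(U)|\le K\Gamma X_k^2,\qquad
 |\partial_k\partial_lF-X_kX_lg''(U)|\le K\Gamma|X_kX_l|(|X_k|+|X_l|).
\]
These bounds have $L^2$ norms at most $Ka|\alpha_k|$ and
$Ka|\alpha_k\alpha_l|$, uniformly in $\epsilon$. By \eqref{eq:cube} and
\eqref{eq:I} with $q=2$, the variable
\[
 W:=g(U)-Eg(|\alpha|\zeta)-U\,Eg'(|\alpha|\zeta)
 -\mathcal I\{g''(U)XX^\top\}
\]
therefore satisfies $\EE W^2\le Ka^2(1+|\alpha|^2+|\alpha|^4)\le Ka^2$.

Set $R_j':=E(Z_jW)$ and $R_j'':=\mathcal IH_j$, where
$H_j:=E\{g''(U)Z_jXX^\top\}$ is a function of $\epsilon$. The bound for
$R_j'$ follows from \eqref{eq:bessel}. As $\|g''(U)\|_4\le K$,
Lemma~\ref{l:tensor} applies for every $\epsilon$. Its part (ii) and
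\eqref{eq:I} give the sub-Gaussian bound. In general, split $H_j$
according to whether $\|H_j\|_F>y$, as in Marcinkiewicz interpolation.
Use \eqref{eq:I} with $q=2$ for the large part and $q=6$ for the small
part:
\[
 \sum_j\PP(|R_j''|>y)
 \le K E_\epsilon\sum_j\min\{(\|H_j\|_F/y)^2,(\|H_j\|_F/y)^6\}.
\]
By Lemma~\ref{l:tensor}(i), the indices with
$2^iy<\|H_j\|_F\le2^{i+1}y$ contribute at most $K(a/y)^44^{-|i|}$. Summing
over $i\in\mathbb Z$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:count}]
Put $e_j:=\int_0^\tau|R_j\{f(t,\cdot)\}|\dd t$,
$\psi(t):=-E\partial_uS(t,|\alpha|\zeta)$ and
$\nu:=\int\psi\,\dd\mu_\alpha$. We have $0\le\psi\le K$ and
$\psi(\tau)\ge K^{-1}$, so $K^{-1}\le\nu\le K$. Since
$S(t,\cdot)=1-\int_0^tf(v,\cdot)\dd v$, it follows with \eqref{eq:delta}
that
\begin{equation}\label{eq:e}
 \sup_t|m_j(t)+c_j\psi(t)|\le e_j,\qquad|\delta_j-\nu c_j|\le Ke_j .
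\end{equation}
Consider the product of $\PP$ and counting measure on $j$. On this space,
Lemma~\ref{l:expand} bounds $R'\{f(t,\cdot)\}$ in $L^2$, and
$R''\{f(t,\cdot)\}$ in weak $L^4$, by $Ka[f(t,\cdot)]$. The weak $L^4$
quasi-norm is equivalent to the norm $\sup_A|A|^{-3/4}\int_A|\cdot|$, so
both bounds can be integrated over $t$. Thus
\begin{equation}\label{eq:ecount}
 \sum_j\PP(e_j>y)\le K\{(a/y)^2+(a/y)^4\},\qquad y>0 .
\end{equation}
In the same way, \eqref{eq:bessel} gives $\sum_je_j^2\le K$, and in the
sub-Gaussian case Lemma~\ref{l:expand} gives
$\EE\sum_je_j^2\le Ka^2\log^2n$. The theorem follows from these three
bounds and \eqref{eq:e}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:sis}]
We first show that, for large $n$ and all $x>0$,
\begin{equation}\label{eq:small}
 \PP\Big(\min_{j\in\M_*}|\delta_j|\le x\Big)\le K(L_nx/b+a^2).
\end{equation}
Differentiating \eqref{eq:delta} gives
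\begin{equation}\label{eq:jac}
 \frac{\partial\delta_j}{\partial\alpha_i}
 =-\int E\{Z_iZ_j\partial_uS(t,U)\}\,\mu_\alpha(\dd t)
 -\int_0^\tau m_j(t)G(t)\frac{\partial\bar\lambda(t)}{\partial\alpha_i}\,\dd t,
\end{equation}
and $\int_0^\tau|\partial\bar\lambda/\partial\alpha_i|\dd t\le K$ by
Assumption~\ref{a:link}. In particular $\delta_j$, like $m_j(t)$ and
$c_j$, is $K$-Lipschitz in $\alpha_j$. For a large constant $K$ we have
$E\{Z_j^21(|U|\le K)\}\ge1/2$. The atom of $\mu_\alpha$ at $\tau$
therefore yields
\begin{equation}\label{eq:slope}
 \partial\delta_j/\partial\alpha_j\ge K^{-1}-K\sup_t|m_j(t)| .
\end{equation}

Let $\varepsilon>0$ be a small constant. We may assume
$x\le\varepsilon b$, as \eqref{eq:small} is otherwise trivial. For
$j\in\M$, consider the event
$A_j:=\{|c_j|\ge b,\ |\delta_j|\le x,\ e_j\le\varepsilon\}$. Fix all
coefficients but $\alpha_j$, and suppose that $A_j$ occurs at some point
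$\alpha_j^*$ of the support of $\alpha_j$.

By \eqref{eq:e}, $\sup_t|m_j(t)|\le K\varepsilon$ at $\alpha_j^*$. Hence
$\sup_t|m_j(t)|\le K(\varepsilon+a)$ on all of $[-2w_j,2w_j]$. For small
$\varepsilon$ and large $n$, \eqref{eq:slope} shows that $\delta_j$ has
slope at least $K^{-1}$ on this interval. The values of $\alpha_j$ for
which $A_j$ occurs thus have Lebesgue measure at most $Kx$.

On the other hand, the points of the support within $\varepsilon b$ of
$\alpha_j^*$ have measure at least $\varepsilon b$, because $w_j\ge b$. At
these points $|c_j|\ge b/2$ and $|\delta_j|\le K\varepsilon b$. For small
$\varepsilon$, \eqref{eq:e} then forces $e_j>b/K$. Since $\alpha_j$ is
uniform on its support, averaging over the other coefficients gives
\[
 \PP(A_j)\le K(x/b)\,\PP(e_j>b/K).
\]
By the preceding proof, $\sum_j\PP(e_j>b/K)$ is at most $KL_n$, and at
most $KL_n'\log^2n$ in the sub-Gaussian case. Also
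$\PP(\max_je_j>\varepsilon)\le Ka^2$ by \eqref{eq:ecount}. This proves
\eqref{eq:small} and its sub-Gaussian counterpart.

Take $x=2\gamma_n$. With probability tending to one,
$|\delta_j|>2\gamma_n$ on $\M_*$ and, by Lemma~\ref{l:tail} and the union
bound, $\max_j|d_j-\delta_j|\le\gamma_n/2$. Then
$\M_*\subseteq\widehat\M\subseteq\{j:|\delta_j|>\gamma_n/2\}$, and
\eqref{eq:energy} bounds the size of the last set.
\end{proof}

We next construct designs for which \eqref{eq:small} is sharp.

\begin{lemma}\label{l:example}
Let Assumption~\ref{a:link} hold with $\nu_2\ne0$. Suppose that
(i) $x_nL_n/b\to\infty$ or (ii) $x_nL_n'/b\to\infty$. There are
uncorrelated features and weights satisfying Assumptions
\ref{a:design}--\ref{a:coef} such that
\[
 \PP\Big(\min_{j\in\M}|\delta_j|\le x_n\Big)\to1 .
\]
The features form an interaction design in case (i) and are jointly
sub-Gaussian in case (ii). The irrelevant features are independent
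uniform signs, independent of the relevant ones.
\end{lemma}
\begin{proof}
Each irrelevant feature is the product of two signs used nowhere else. If
$\rho=\kappa$, take $\lfloor n^{2\kappa}\rfloor$ relevant features of the
same kind with equal weights. Then $\min_{j\in\M}|\delta_j|\le Kb$ by
\eqref{eq:energy}, which suffices. Assume from now on that $\rho<\kappa$.

\emph{Construction.} Take $\ell$ independent blocks, each with
independent uniform signs $\xi_1,\dots,\xi_h$ and $\chi_1,\dots,\chi_r$.
The products $\xi_u\chi_l$ within a block are the \emph{strong} features,
with a common weight $w$. Fix a $k\times k$ orthogonal matrix whose first
column is $k^{-1/2}(1,\dots,1)^\top$. For each pair $u<v$ in a block,
apply this matrix to the vector consisting of $\xi_u\xi_v$ followed by
$k-1$ new signs. The $k$ coordinates of the result are \emph{weak}
features, with weight $b$. Let $J$ be the set of all weak features, so
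that $|J|=\ell k\binom h2$. The parameters are chosen as follows:
\[
 \text{(i)}\ \ \ell=k=1,\ h\to\infty,\ |J|=o(L_n);\qquad
 \text{(ii)}\ \ h=2,\ \ell\to\infty,\ \ell a^2\to0,\ |J|=o(L_n').
\]
Since $L_n$ and $L_n'$ diverge, this can be done with
$x_n|J|/b\to\infty$. Put $\omega^2:=|J|b^2$ and
$r:=\lceil k^{-1}(\ell hb)^{-2}\rceil$, and define $w$ by
$\ell hrw^2+\omega^2=1$. In both cases
\begin{equation}\label{eq:scales}
 \omega\to0,\qquad r\to\infty,\qquad w^2\sim k\ell hb^2=o(a^2),\qquad
 rw^4\sim kb^2 .
\end{equation}
So Assumption~\ref{a:coef} holds for large $n$.

The features are orthonormal polynomials of degree at most two in
independent signs. Any polynomial $Q$ of this degree satisfies
$\|Q\|_q\le(q-1)\|Q\|_2$ for $q\ge2$ (O'Donnell, 2014, Theorem~9.21). In
case (i) we have $Z_j^2=1$, and Assumption~\ref{a:design} follows. In case
(ii), the weak features are an orthogonal transformation of independent
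signs. Hence $\sum_jv_j(Z_j^2-1)$ is a centered quadratic form in those
signs with variance at most $2|v|^2$. The features $\xi_1\chi_l$, the
features $\xi_2\chi_l$ and the irrelevant features are three further
families, each consisting of independent signs. So $Z$ is jointly
sub-Gaussian and Assumption~\ref{a:design} again holds.

\emph{Expansion of $\delta_j$.} Let $\mathcal F$ be generated by all signs
except the $\chi_l$; the weak features are $\mathcal F$-measurable. With
$l$ running through all blocks and $u$ through the block of $l$, write
\[
 U=W+\sum_l\chi_lA_l,\qquad W:=\sum_{j\in J}\alpha_jZ_j,\qquad
 A_l:=\sum_u\alpha_{ul}\xi_u .
\]
Let $V:=\sum_lA_l^2$ and $v_0:=EV$. Expanding the squares,
\[
 V-v_0=2\sum_{j\in J}\beta_jZ_j,\qquad
 \beta_j:=k^{-1/2}\sum_{l=1}^r\alpha_{ul}\alpha_{vl},
\]
where $u<v$ is the pair to which $j$ belongs and the last sum is over its
block. By \eqref{eq:scales} and the central limit theorem, $\beta_j/b$
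converges in law to $\sigma^2\zeta$, with bounded fourth moments. Two of
the $\beta_j$ are independent unless their pairs share a sign $\xi_u$,
which happens for a vanishing fraction of $J\times J$. By Chebyshev's
inequality, the empirical distribution of the $\beta_j/b$ and its second
moment converge in probability to those of $\sigma^2\zeta$. Also
$v_0\to\sigma^2$ in probability. We may therefore condition on the strong
coefficients and treat these convergences as deterministic. All estimates
below are uniform over $(\theta_j)_{j\in J}\in[-2,2]^J$.

For each fixed $q$ we have $\|W\|_q+\|V-v_0\|_q\le K\omega$ and
$\|\sum_lA_l^4\|_q\le K\ell rh^2w^4\le K\omega^2$. Let $[g]\le1$ and
$\Gamma(y,v):=Eg(y+v^{1/2}\zeta)$. By \eqref{eq:lind} with exponent four,
$\|E\{g(U)\mid\mathcal F\}-\Gamma(W,V)\|_2\le K\omega^2$. Since
$\partial_v\Gamma=\frac12\partial_y^2\Gamma$, the second derivatives of
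$\Gamma$ are bounded by $1+y^2+v$. Expanding about $(0,v_0)$,
\begin{equation}\label{eq:cond}
 \Big\|E\{g(U)\mid\mathcal F\}-Eg(v_0^{1/2}\zeta)
 -\sum_{j\in J}\{\alpha_jEg'(v_0^{1/2}\zeta)
 +\beta_jEg''(v_0^{1/2}\zeta)\}Z_j\Big\|_2\le K\omega^2 .
\end{equation}
In particular, $E\{g(U)\mid\mathcal F\}\to Eg(\sigma\zeta)$ in $L^2$,
uniformly over $[g]\le1$. Applied to $f(t,\cdot)$ and $S(t,\cdot)$, this
shows that $\mu_\alpha\to\mu$ in total variation and that
$\max_{j\in J}\sup_t|m_j(t)|\to0$.

Let $g_\alpha:=-\int S(t,\cdot)\mu_\alpha(\dd t)$, so that
$\delta_j=E\{Z_jg_\alpha(U)\}$ and $[g_\alpha]+[g_\alpha']\le K$. Put
$\Delta_j:=\delta_j/(\nu_1b)$ and $\theta_j^*:=-\nu_2\beta_j/(\nu_1b)$.
From \eqref{eq:cond} for $g_\alpha$ and Bessel's inequality,
\begin{equation}\label{eq:accurate}
 \sum_{j\in J}(\Delta_j-\theta_j+\theta_j^*)^2=o(\omega^2/b^2)=o(|J|).
\end{equation}
For $i,j\in J$, the first term of \eqref{eq:jac} is
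$E[Z_iZ_jE\{g_\alpha'(U)\mid\mathcal F\}]$, where the conditional
expectation tends to $\nu_1$ in $L^2$. The second term tends to zero.
Hence
\begin{equation}\label{eq:identity}
 \max_{i,j\in J}|\partial\Delta_j/\partial\theta_i-1(i=j)|\to0 .
\end{equation}

\emph{A near cancellation.} The error in \eqref{eq:accurate} can be far
larger than the cancellation we seek. We use \eqref{eq:accurate} only to
locate a zero, and \eqref{eq:identity} to work on the fine scale.

Let $J_0:=\{j\in J:1.4\le\theta_j^*\le1.6\}$. Since $\nu_2\ne0$, we have
$|J_0|\ge|J|/K$. Put $y:=\min\{x_n/(\nu_1b),|J|^{-1/2}\}$, so that $y\to0$
and $y|J_0|\to\infty$. Let $\Xi:=\#\{j\in J_0:|\Delta_j|\le y\}$.

Call $j$ accurate if $|\Delta_j-\theta_j+\theta_j^*|\le0.1$. By
\eqref{eq:accurate}, all but $o(|J|)$ indices are accurate. Fix
$j\in J_0$ and all weak coefficients but the $j$th, and suppose that $j$
is accurate for some value of $\theta_j$. By \eqref{eq:identity},
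$|\Delta_j-\theta_j+\theta_j^*|\le0.2$ for all values. As $\theta_j$ runs
from 1 to 2, $\Delta_j$ then passes from at most $-0.2$ to at least $0.2$
with slope $1+o(1)$. The density of $\theta_j$ is $1/2$, so
$|\Delta_j|\le y$ has conditional probability $\{1+o(1)\}y$. Consequently
\[
 \EE\,\Xi\ge\{1-o(1)\}\,y\sum_{j\in J_0}\PP(j\text{ is accurate})
 =\{1-o(1)\}\,y|J_0|\to\infty .
\]
For $i\ne j$, with the remaining coefficients fixed, \eqref{eq:identity}
shows that $(\theta_i,\theta_j)\mapsto(\Delta_i,\Delta_j)$ is injective on
$[-2,2]^2$ with Jacobian determinant $1+o(1)$. So $(\Delta_i,\Delta_j)$
has density at most $1/4+o(1)$, and
$\EE\,\Xi(\Xi-1)\le\{1+o(1)\}y^2|J_0|^2$. Therefore
$\PP(\Xi>0)\ge(\EE\,\Xi)^2/\EE\,\Xi^2\to1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lower}]
By the hypothesis on $p$, we can choose $x_n\ge n^{-1/2}$ as in the
corresponding case of Lemma~\ref{l:example}, and then $z_n$, such that
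\begin{equation}\label{eq:xz}
 z_n/x_n\to\infty,\qquad nz_n^2=o(\log p).
\end{equation}
Note that $z_n\to0$ and $nz_n^2\to\infty$. Take the design of the lemma
and let $j^*$ minimize $|\delta_j|$ over $\M=\M_*$. This index depends
only on $\alpha$, so Lemma~\ref{l:tail} gives $d_{j^*}=O_\PP(x_n)$.

Let $\hat\Lambda$ be the Nelson--Aalen estimator and
$R_i:=N_i(\tau)-\int_0^\tau Y_i\,\dd\hat\Lambda$. Then
$nd_j=\sum_iZ_{ij}R_i$. With probability tending to one, at least $n/K$
events are observed and at least $n/K$ individuals are at risk and
event-free at $\tau$. In that case $K^{-1}\le\hat\Lambda(\tau)\le K$,
whence $\max_i|R_i|\le K$ and $n/K\le|R|^2\le Kn$.

By Ledoux and Talagrand (1991, Section~4.1), there is a numerical
constant $K_0$ such that
$P(\sum_i\epsilon_iR_i>t)\ge\exp(-K_0t^2/|R|^2)$ whenever $t\ge K_0|R|$ and
$t\max_i|R_i|\le|R|^2/K_0$. Take $t=nz_n$. Given the outcomes, the events
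$\{d_j>z_n\}$, $j\notin\M$, are independent and have probability at least
$\exp(-Knz_n^2)=p^{-o(1)}$. As $|\M|\le n\le p^{1/2}$, the number which
occur is $p^{1-o(1)}$ with probability tending to one. This proves both
statements about $d_j$.

In case (i) the features take the values $\pm1$, so $B_{jj}\le4$ and
$D_{jj}\le\tau$ for all $j$. The univariate Cox log partial likelihood,
divided by $n$, has slope $d_j$ at zero and second derivative in
$[-1,0]$. Its maximizer, possibly infinite, thus has magnitude at least
$|d_j|$. Every listed statistic is therefore at least $|d_j|/K$ in
magnitude.

For $j^*$, both values of $Z_{j^*}$ occur jointly with $Y(\tau)=1$ with
probability at least $K^{-1}$, because $P(|U|>K)\le1/4$. With probability
tending to one, each value is then taken by at least $n/K$ members of
every risk set. Together with the number of events, this bounds
$B_{j^*j^*}$, $D_{j^*j^*}$ and the normalized Cox information on $[-1,1]$
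from below by $K^{-1}$. So every listed statistic is $O_\PP(x_n)$ at
$j^*$, and \eqref{eq:xz} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:all}]
The function
$u\mapsto E\Phi(u-1+\sigma\zeta)=\Phi\{(u-1)/(1+\sigma^2)^{1/2}\}$ has
positive second derivative at zero, so $\nu_2>0$. Take $x_n$, $z_n$ and
$j^*$ as in the preceding proof, and fix $\alpha$ with
$|\delta_{j^*}|\le x_n$. Put $\pi:=E\{Z_{j^*}\Phi(U-1)\}$. By
\eqref{eq:delta},
$\delta_{j^*}=\pi\int(1-\mathrm{e}^{-t})\mu_\alpha(\dd t)$, so
$|\pi|\le Kx_n$.

The conditional mean of $Z_{j^*}$ is $\pi/E\Phi(U-1)$ given an event at
time $t$. Given follow-up ending at $t$ without an event, it is
$-(1-\mathrm{e}^{-t})\pi/\bar S(t)$. Given all outcomes, column $j^*$ thus
consists of independent signs with means at most $Kx_n$ in magnitude. Its
likelihood ratio with respect to the uniform law $Q$ on $\{\pm1\}^n$ has
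second moment at most $\exp(Knx_n^2)$ under $Q$.

Still given the outcomes, let
$\varphi(z):=Q\{z':\Psi_n(z')\ge\Psi_n(z)\}$. Then $Q(\varphi\le y)\le y$
for all $y$. By the Cauchy--Schwarz inequality, column $j^*$ has
$\varphi\le\exp(-nz_n^2)$ with probability at most
$\exp\{(Knx_n^2-nz_n^2)/2\}\to0$. Outside this event, the irrelevant
columns score at least as high as column $j^*$ independently of each
other, each with conditional probability $\varphi\ge p^{-o(1)}$.
\end{proof}

The proof of Theorem~\ref{t:sup} needs an expansion of arbitrary order,
in the manner of Barbour (1986), but not its explicit terms.

\begin{lemma}\label{l:edge}
For each integer $k\ge0$ there is an integer $l_k$ with the following
property. Let $F:\R^2\to\R$ be smooth, with $F$ and each derivative
polynomially bounded. Suppose that $E\partial^\beta F(\sigma\zeta_2)=0$
for $|\beta|\le l_k$, where $\zeta_2$ is standard Gaussian in $\R^2$. Let
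$x_i\in\R^2$ be finitely many vectors with
\[
 \eta:=\Big\|\sum_ix_ix_i^\top-I\Big\|_F+\sum_i|x_i|^3\le1 .
\]
Then, for $\theta_i$ as in Assumption~\ref{a:coef},
$|E_\theta F(\sum_i\theta_ix_i)|\le K\eta^k$, where $K$ depends only on
$F$ and $k$.
\end{lemma}
\begin{proof}
Put $W_t:=t\sum_i\theta_ix_i+\sigma(1-t^2)^{1/2}\zeta_2$. We prove
$\sup_{0\le t\le1}|EF(W_t)|\le K\eta^k$ by induction. For $k=0$ take
$l_0=0$; the claim holds since $W_t$ has bounded moments. Gaussian
integration by parts gives
\[
 \frac{\dd}{\dd t}EF(W_t)
 =\sum_iE\{\theta_i\,(x_i^\top\nabla)F(W_t)\}
 -t\sigma^2E\{\mathrm{tr}\,\nabla^2F(W_t)\}.
\]
Let $\varkappa_l$ be the cumulants of $\theta_i$. The identity
$E\{\theta\phi(\theta)\}=\sum_{l=1}^q\varkappa_{l+1}E\phi^{(l)}(\theta)/l!$
is exact for polynomials of degree at most $q$. By Taylor's formula, it
holds for smooth $\phi$ with error at most
$K\sup_{[-2,2]}|\phi^{(q+1)}|$. Apply it to each $\theta_i$ with $q=3k+1$.
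The derivative becomes
\[
 \sum_{l=1}^q\frac{\varkappa_{l+1}t^l}{l!}\sum_i
 E\{(x_i^\top\nabla)^{l+1}F(W_t)\}-t\sigma^2E\{\mathrm{tr}\,\nabla^2F(W_t)\}
 +O\Big(\sum_i|x_i|^{3k+3}\Big).
\]
The remainder is $O(\eta^{k+1})$. As $\varkappa_2=\sigma^2$ and
$|x_i|\le1$, the rest is a linear combination of the
$E\partial^\beta F(W_t)$, $|\beta|\le q+1$, with coefficients $O(\eta)$.
If $l_{k+1}:=l_k+q+1$, the induction hypothesis applies to each of these
derivatives of $F$. The whole expression is thus $O(\eta^{k+1})$.
Integrating from $EF(W_0)=0$ completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:sup}]
Fix an integer $k>4\kappa/\rho$. By Assumption~\ref{a:rich}, the vectors
$(E\partial_u^lS(t,\sigma\zeta))_{0\le l\le l_k}$, $t\in[0,\tau]$, span
$\R^{l_k+1}$. There are therefore finitely many times $t_i$ and numbers
$v_i$, not depending on $n$, such that
\[
 g(u):=\sum_iv_iS(t_i,u)-u\quad\text{satisfies}\quad
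 Eg^{(l)}(\sigma\zeta)=0,\qquad0\le l\le l_k .
\]
Let $Z'$ be an independent copy of $Z$ and $U':=\alpha^\top Z'$. Given
$(Z,Z')$, apply Lemma~\ref{l:edge} to $F(u,u')=g(u)g(u')$ and
$x_i=w_i(Z_i,Z_i')^\top$, $i\in\M$. It gives
$|E_\theta\{g(U)g(U')\}|\le K\eta^k$. This also holds when $\eta>1$, since
the left-hand side is then at most $K(1+\sum_i|x_i|^2)\le K\eta$.

By Assumption~\ref{a:design}, the variables $\sum_iw_i^2(Z_i^2-1)$ and
$\sum_iw_i^3|Z_i|^3$ have $L^{2k}$ norm at most $Ka$. Conditioning on $Z'$
and using \eqref{eq:bessel} gives the same bound for
$\sum_iw_i^2Z_iZ_i'$. Hence $\|\eta\|_{2k}\le Ka$, and
\[
 \EE\,[E\{Z_jg(U)\}]^2=E[Z_jZ_j'\,E_\theta\{g(U)g(U')\}]\le Ka^k .
\]
As $|\M|\le b^{-2}$, the probability that $|E\{Z_jg(U)\}|>b/2$ for some
$j\in\M$ is at most $Ka^kb^{-4}\to0$. Since
$\sum_iv_im_j(t_i)=c_j+E\{Z_jg(U)\}$, outside this event
$\sup_t|m_j(t)|\ge b/K$ for all $j\in\M_*$.

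By \eqref{eq:process}, $m_j(t)/\bar S(t)=-\int_0^t(G\bar S)^{-1}\dd\delta_j$.
The function $(G\bar S)^{-1}$ is nondecreasing and at most $K$, so
integration by parts gives $\sup_t|m_j(t)|\le K\sup_t|\delta_j(t)|$. Thus
$\sup_t|\delta_j(t)|\ge b/K$ on $\M_*$ with probability tending to one.
By Lemma~\ref{l:tail} and the union bound,
$\max_j\sup_t|d_j(t)-\delta_j(t)|=o_\PP(b)$. This gives the inclusion, and
\eqref{eq:energy} gives the model size.
\end{proof}

It remains to verify the claims made about specific links.

\begin{lemma}\label{l:cox}
Let $\lambda_0$ be positive and continuous, with integral $\Lambda_0$.
\begin{enumerate}
\item[(i)] The Cox link $\lambda_0(t)\mathrm{e}^u$ satisfies
Assumption~\ref{a:link}, and $\nu_2>0$ if $\Lambda_0(\tau)$ is small. If
$C\equiv\tau$, the values $\tau>0$ with $\nu_2=0$ are isolated.
\item[(ii)] If $\lambda_0(t)r(u)$ satisfies Assumption~\ref{a:link}, it
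satisfies Assumption~\ref{a:rich}.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We have $f=(\lambda_0/\Lambda_0)\phi(u+\log\Lambda_0)$, where
$\phi(x):=\exp(x-\mathrm{e}^x)$ and all its derivatives decay
exponentially. Hence
$\sup_u|\partial_u^lf|/(1+u^2)\le K\lambda_0/\{\Lambda_0(1+\log^2\Lambda_0)\}$,
which is integrable. With $x:=\Lambda_0(t)\mathrm{e}^u$, we have
$\partial_uS=-x\mathrm{e}^{-x}<0$ and
$-\partial_u^2S=(x-x^2)\mathrm{e}^{-x}\ge x-2x^2$. At $u=\sigma\zeta$, the
last expression has positive mean when
$0<\Lambda_0(t)<\mathrm{e}^{-3\sigma^2/2}/2$. So $\nu_2>0$ for small
$\Lambda_0(\tau)$.

If $C\equiv\tau$, let
$\mathcal L(y):=E\exp(-y\mathrm{e}^{\sigma\zeta})$ and
$\mathcal H:=-(y\,\dd/\dd y)^2\mathcal L$. Then
$\nu_2=\mathcal H(z)-\int_0^z\mathcal H\mathcal L'/\mathcal L\,\dd y$ with
$z=\Lambda_0(\tau)$. This is real analytic in $z>0$ and not identically
zero.

(ii) By Gaussian integration by parts, a nontrivial linear relation gives
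a nonzero polynomial $Q$ with $E[Q(\zeta)\exp\{-y\,r(\sigma\zeta)\}]=0$ for
$0\le y\le\Lambda_0(\tau)$. Analytic continuation and uniqueness of
Laplace transforms imply $E\{Q(\zeta)\mid r(\sigma\zeta)\}=0$. By
Assumption~\ref{a:link}, $r$ is strictly increasing, so $Q=0$, a
contradiction.
\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt \parsep=0pt}
\item Barbour, A. D. (1986). Asymptotic expansions based on smooth
functions in the central limit theorem. \emph{Probab. Theory Related
Fields} 72, 289--303.
\item Bobkov, S. G., Chistyakov, G. P. and G\"otze, F. (2020). Normal
approximation for weighted sums under a second order correlation
condition. \emph{Ann. Probab.} 48, 1202--1219.
\item Burkholder, D. L. (1988). Sharp inequalities for martingales and
stochastic integrals. \emph{Ast\'erisque} 157--158, 75--94.
\item Chen, S., Peng, H. and Zhou, M. (2026). Model-free feature screening
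via revised Chatterjee's rank correlation for ultra-high dimensional
censored data. arXiv:2603.27085.
\item Erdogdu, M. A., Bayati, M. and Dicker, L. H. (2016). Scalable
approximations for generalized linear problems. arXiv:1611.06686.
\item Fan, J., Feng, Y. and Wu, Y. (2010). High-dimensional variable
selection for Cox's proportional hazards model. \emph{IMS Collections} 6,
70--86.
\item Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh
dimensional feature space. \emph{J. R. Statist. Soc.} B 70, 849--911.
\item Fleming, T. R., Harrington, D. P. and O'Sullivan, M. (1987).
Supremum versions of the log-rank and generalized Wilcoxon statistics.
\emph{J. Amer. Statist. Assoc.} 82, 312--320.
\item Gorst-Rasmussen, A. and Scheike, T. H. (2011). Independent screening
for single-index hazard rate models with ultra-high dimensional features.
arXiv:1105.3361.
\item Hall, P. and Li, K.-C. (1993). On almost linearity of low
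dimensional projections from high dimensional data. \emph{Ann. Statist.}
21, 867--889.
\item He, X., Wang, L. and Hong, H. G. (2013). Quantile-adaptive
model-free variable screening for high-dimensional heterogeneous data.
\emph{Ann. Statist.} 41, 342--369.
\item Jiang, H., Lee, Y. T. and Vempala, S. S. (2020). A generalized
central limit conjecture for convex bodies. In \emph{Geometric Aspects of
Functional Analysis}. Springer.
\item Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach
Spaces}. Springer.
\item Leeb, H. (2013). On the conditional distributions of low-dimensional
projections from high-dimensional data. \emph{Ann. Statist.} 41, 464--483.
\item Mai, Q. and Zou, H. (2015). The fused Kolmogorov filter: a
nonparametric model-free screening method. \emph{Ann. Statist.} 43,
1471--1497.
\item O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}.
Cambridge University Press.
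\item Song, R., Lu, W., Ma, S. and Jeng, X. J. (2014). Censored rank
independence screening for high-dimensional survival data.
\emph{Biometrika} 101, 799--814.
\item Steinberger, L. and Leeb, H. (2018). On conditional moments of
high-dimensional random vectors given lower-dimensional projections.
\emph{Bernoulli} 24, 565--591.
\item Tropp, J. A. (2015). An introduction to matrix concentration
inequalities. \emph{Found. Trends Mach. Learn.} 8, 1--230.
\item Tukey, J. W. (1949). One degree of freedom for non-additivity.
\emph{Biometrics} 5, 232--242.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge
University Press.
\end{list}}

\end{document}
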